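\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\SIR}{\mathrm{SIR}}

\title{Equilibrium Based Node Deployment\\ for Globally Optimal Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The throughput of a wireless network can be raised by moving its relay nodes. Maximizing the resulting maximum flow is a non-smooth, non-convex problem, usually approached through spectral or learned surrogates. In this paper, we solve it for any number of relays when the link rate is a strictly convex decreasing function of distance. Up to relabeling, the problem has exactly one local maximizer. If the rate is unbounded at distance zero, as the Shannon rate is, this maximizer uses every link at full capacity, and it is the equilibrium of particles that repel each other with a force equal to the link rate. A distributed update rule converges to it while the throughput never decreases. With a jammer, we obtain the exact optimum when the jammer is equidistant from the terminals. For any other jammer location, we show that all links remain saturated under strong jamming and that a logarithmic spiral is asymptotically optimal. Finally, for power-law rates, the spectral surrogate with heavy terminal weights is shown to select the optimal deployment for the path loss exponent $\alpha-1$ instead of $\alpha$. For $\alpha=2$, it asymptotically delivers a fraction $4/\pi^2$ of the optimal throughput.
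\end{abstract}

\section{Introduction}\label{sec:intro}
The rate of a wireless link depends on where its two ends are, so a network with mobile relays can improve its throughput by repositioning them. In the model of He, Dai and Ning \cite{he} and of Yang, Zou and He \cite{yang}, every pair of nodes has its own link, and the throughput is the maximum flow (max-flow) from a source to a destination.

This objective is the minimum of exponentially many non-concave functions of the locations. Existing methods therefore follow the gradient of a substitute: a weighted Laplacian eigenvalue in \cite{he,rahmati}, and a graph neural network (GNN) in \cite{yang}. The methods in \cite{yang} are evaluated against one another, since the optimal deployment is not known.

In this work, we ask how many of the $\binom n2$ links among $n$ nodes are used at full capacity by an optimal deployment. At a typical deployment, the flow is limited by a single cut and capacity is wasted elsewhere. For the usual rate functions, it turns out that an optimal deployment wastes none. Flow conservation then says that the total rate from a relay to the nodes ahead of it equals its total rate to the nodes behind it. If rates are read as repelling forces, this is mechanical equilibrium, and it determines the optimal locations.

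The contributions of this paper are the following.
\begin{enumerate}
\item For every $n$ and every strictly convex decreasing rate, bounded or not, we characterize the optimal deployment and show that there is no other local maximizer (Theorem~\ref{thm:main}). For unbounded rates, we reduce the problem to a concave maximization and give a distributed method with an optimality certificate (Corollary~\ref{cor:eq}, Proposition~\ref{prop:rb}).
\item For the jamming model of \cite{yang} without its collision penalty, we give an upper bound on the throughput that is exact for an equidistant jammer and asymptotically exact for any jammer location (Theorem~\ref{thm:spiral}). We also prove that optimal deployments saturate all links under strong jamming (Theorem~\ref{thm:sat}).
\item For power-law rates and heavy terminal weights, we identify the deployment selected by the spectral surrogate, and we compute its asymptotic loss in free space (Theorem~\ref{thm:wcc}).
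\end{enumerate}

Earlier work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:problem} sets up the model. The main theorem is proved in Section~\ref{sec:theory}. Section~\ref{sec:method} turns it into a deployment method and adds the jammer. Two baselines are analyzed in Section~\ref{sec:compare}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Works}\label{sec:related}
\subsection{Optimal Relay Placement}
The methods of \cite{he,rahmati,yang} apply to general rates, but do not establish global optimality. Exact results exist for other objectives or for few relays. Goldenberg et al.\ \cite{goldenberg} show that equal spacing minimizes a convex energy cost along a single path, and they reach it by local averaging. Thakur, Fawaz and M\'edard \cite{thakur} position one relay for multicast. Dogan, Ezzeldin and Fragouli \cite{dogan} position two relays in a directional network; like them, we begin by projecting onto the source--destination axis. Relay placement on a line is studied for the linear deterministic model in \cite{appuswamy}, and for decode-and-forward with exponential path loss in \cite{chatto}. To our knowledge, the max-flow problem with all pairwise links has not been solved for general $n$, even without a jammer.

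\subsection{Equilibria of Repelling Particles}
The electrostatic description of the zeros of Jacobi polynomials goes back to Stieltjes \cite[Sec.~6.7]{szego}. Minimal Riesz energies on curves are studied in \cite{mmrs}, and equilibria for general decreasing forces in \cite{gk}. The existence of equilibria and the energy asymptotics used below are standard in this literature, and we include short proofs for convenience. What we add is that these configurations maximize the minimum cut.

\subsection{Max-Min Problems}
An optimum that equalizes competing quantities is familiar from optimal interpolation \cite{kilgore,deboor} and from sums of translates \cite{fnr}. Lemma~\ref{lem:compare} is an analogue for cuts of the intertwining property in \cite{fnr}, and its proof uses the Tomi\'c--Weyl majorization inequality \cite{moa}. Our ordering arguments for cuts and potentials are in the spirit of the monotonicity of Fiedler vectors of Robinson matrices \cite{abh}. Lemma~\ref{lem:psh} is a smooth form of a known maximum principle for $q$-plurisubharmonic functions \cite{hunt,slod}.

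\section{Problem Formulation and a Na\"{\i}ve Solution}\label{sec:problem}
\subsection{Problem Formulation}
Consider $n\ge3$ nodes at $\xi_1,\dots,\xi_n\in\R^2$. The terminals $\xi_1$ and $\xi_n$ are fixed at distance $L>0$, and the other nodes are relays. Nodes $i\ne j$ share a link of rate $A_{i,j}=A_{j,i}>0$, which may be infinite only if $\xi_i=\xi_j$. A \emph{cut} is a set $S$ of nodes with $1\in S$ and $n\notin S$. By the max-flow min-cut theorem, the throughput is
\[
C=\min_S c(S),\qquad c(S)=\sum_{i\in S,\ j\notin S}A_{i,j}.
\]
It is finite, because the nodes located at $\xi_1$ form a finite cut.

\begin{problem}[\cite{yang}]\label{prob}
Find relay locations $\xi_2,\dots,\xi_{n-1}$ that maximize $C$.
\end{problem}

We let the relays range over the whole plane and write $C^*$ for the optimal value. A deployment is \emph{saturated} if the relays can be labeled so that $\{1,\dots,k\}$ is a minimum cut for every $k=1,\dots,n-1$. Every link then crosses a minimum cut, so every maximum flow fills it, and conservation gives
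\begin{equation}\label{eq:balance}
\sum_{i<k}A_{i,k}=\sum_{j>k}A_{k,j},\qquad k=2,\dots,n-1 .
\end{equation}
Conversely, suppose that finite rates satisfy \eqref{eq:balance}. Sending $A_{i,j}$ from $i$ to $j$ for all $i<j$ is then a flow that fills all these cuts, so the deployment is saturated.

Except in Section~\ref{sec:jam}, we take $A_{i,j}=f(\|\xi_i-\xi_j\|)$ for a \emph{rate function} $f$. This is a continuous nonincreasing function $f:[0,\infty)\to(0,\infty]$ that is finite on $(0,\infty)$. We call $f$ \emph{singular} if $f(0)=\infty$. A strictly convex rate function is strictly decreasing. For $\alpha>0$, the Shannon rate $\ln(1+d^{-\alpha})$ and its wideband limit $d^{-\alpha}$ are singular and strictly convex.

Nearest-point projection onto the segment $[\xi_1,\xi_n]$ increases no distance, and hence does not decrease $C$. After relabeling, the deployments on this segment form the simplex
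\[
\Delta=\{x:\ 0=x_1\le x_2\le\dots\le x_n=L\}.
\]
For $x\in\Delta$ and $1\le k\le n-1$, let $C_k(x)=\sum_{i\le k<j}f(x_j-x_i)$. Only these cuts matter.

\begin{lemma}\label{lem:prefix}
For every rate function and every $x\in\Delta$, we have $C(x)=\min_kC_k(x)$.
\end{lemma}
\begin{proof}
By truncating $f$ and passing to the limit, we may assume that $f$ is bounded. Let $\vec c(S)\le c(S)$ be the sum of $A_{i,j}$ over $i\in S$, $j\notin S$ with $i<j$. Since $\vec c(\{1,\dots,k\})=C_k$, it suffices to show that $\vec c$ is minimized by such a set.

Take a minimizer $S$ of largest size, and suppose that $k\notin S$ and $k+1\in S$. Both nodes are relays. Put $P=\{i\in S:i<k\}$ and $Q=\{j\notin S:j>k+1\}$. Adding $k$ to $S$, or removing $k+1$ from $S$, changes $\vec c$ by
\[
\sum_{j\in Q}A_{k,j}-\sum_{i\in P}A_{i,k}
\qquad\text{or}\qquad
\sum_{i\in P}A_{i,k+1}-\sum_{j\in Q}A_{k+1,j},
\]
respectively. By the choice of $S$, the first number is positive and the second is nonnegative. But their sum is at most zero because $f$ is nonincreasing, a contradiction.
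\end{proof}

\subsection{Na\"{\i}ve Approach: Equal Spacing (ES)}
The obvious candidate is equal spacing, which is also the initial deployment in \cite{yang}. For each $m=1,\dots,n-1$, the sum $C_1$ contains exactly one link with $j-i=m$, and every $C_k$ contains at least one. Therefore
\begin{equation}\label{eq:es}
C_{\rm ES}=\sum_{m=1}^{n-1}f\Big(\frac{mL}{n-1}\Big).
\end{equation}
For $n\ge4$, the inner cuts are strictly larger than this, so ES is not saturated.

\section{Theoretic Basis}\label{sec:theory}
\subsection{Theoretic Analysis}
Given two deployments on the segment, the next lemma finds a cut on which the second is at least as good as the first.

\begin{lemma}\label{lem:compare}
Let $f$ be a convex rate function, let $x,y\in\Delta$, and put $D_l=\sum_{i\le l}(y_i-x_i)$. If $k$ maximizes $D_l$ over $1\le l\le n-1$, then $C_k(y)\ge C_k(x)$. The inequality is strict if $f$ is strictly convex, $x\ne y$ and $C_k(y)<\infty$.
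\end{lemma}
\begin{proof}
We first recall the Tomi\'c--Weyl inequality. Let $(a_i)$ and $(b_i)$ be finite nondecreasing sequences at which $f$ is finite, with $\sum_{i\le l}a_i\le\sum_{i\le l}b_i$ for all $l$. Then
\begin{equation}\label{eq:tw}
\textstyle\sum_if(a_i)\ge\sum_if(b_i).
\end{equation}
Indeed, terms with $b_i=0$ have $a_i=0$ and cancel. The others satisfy $f(a_i)-f(b_i)\ge s_i(b_i-a_i)$, where $s_i=-f'_+(b_i)$ is nonnegative and nonincreasing in $i$. Summation by parts gives \eqref{eq:tw}, with strict inequality if $f$ is strictly convex and $a\ne b$.

We may assume $C_k(y)<\infty$. Since $D_0=D_1$ and $D_n=D_{n-1}$, the choice of $k$ gives
\[
\sum_{i=l}^k(y_i-x_i)\ge0\quad(1\le l\le k),\qquad
\sum_{j=k+1}^l(x_j-y_j)\ge0\quad(k<l\le n).
\]
In particular, $x_k\le y_k\le y_{k+1}\le x_{k+1}$. All arguments of $f$ below are therefore at least $y_{k+1}-y_k$, where $f$ is finite. Apply \eqref{eq:tw} first for each fixed $j>k$, in the order $i=k,\dots,1$, and then for each fixed $i\le k$, in the order $j=k+1,\dots,n$. This yields
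\[
\sum_{i\le k<j}f(y_j-y_i)\ \ge\ \sum_{i\le k<j}f(y_j-x_i)\ \ge\ \sum_{i\le k<j}f(x_j-x_i).
\]
If $f$ is strictly convex and $x\ne y$, one of the two steps is strict.
\end{proof}

Together with projection and Lemma~\ref{lem:prefix}, this shows that for convex $f$, every $y\in\Delta$ brackets the optimum over the plane:
\begin{equation}\label{eq:cert}
\min_kC_k(y)\ \le\ C^*\ \le\ \max_kC_k(y).
\end{equation}

For bounded rates, relays may gather at the terminals, and the $C_k$ need not all be equal at the optimum. To cover this case, call $x\in\Delta$ \emph{balanced} if $C_k(x)=C(x)$ for $k=1$, for $k=n-1$, and for every $k$ with $x_k>0$ and $x_{k+1}<L$.

\begin{theorem}\label{thm:main}
Let $f$ be a strictly convex rate function. There is exactly one balanced $x^*\in\Delta$, and it solves Problem~\ref{prob}. Up to relabeling the relays, $C$ has no other local maximizer in $(\R^2)^{n-2}$.
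\end{theorem}
\begin{proof}
\emph{Step 1: a local maximizer lies on the segment.} Let $\Pi$ be the projection onto the segment and let $0<\tau\le1$. The map $(1-\tau)\,\mathrm{id}+\tau\Pi$ fixes the terminals and increases no distance. It moves any relay outside the segment strictly closer to both terminals. Every cut separates such a relay from one terminal, so every finite cut strictly increases, and so does $C$.

\emph{Step 2: a local maximizer $x\in\Delta$ is balanced.} Let $M=\{k:C_k(x)=C(x)\}$. We observe that
\begin{equation}\label{eq:zerogap}
2\le k\le n-2\ \text{ and }\ x_k=x_{k+1}\quad\Longrightarrow\quad k\notin M,
\end{equation}
since then either $C_k=\infty$ or $C_{k-1}+C_{k+1}=2C_k-2f(0)$. Enlarge $M$ to $M'\subseteq\{1,\dots,n-1\}$ as follows. If $1\in M$, add all $k$ with $x_k=0$. If $n-1\in M$, add all $k$ with $x_{k+1}=L$. Let $e_k$ be the indicator of $M'$, put $e_0=e_1$ and $e_n=e_{n-1}$, and define
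\[
y_i=x_i+\epsilon(e_i-e_{i-1}),\qquad i=1,\dots,n .
\]
The $k$-th gap changes by $\epsilon(e_{k+1}-2e_k+e_{k-1})$, which can be negative only for $k\in M'$. If $k\in M'$ and this gap is zero, then by \eqref{eq:zerogap} either $1\in M$ and $x_k=x_{k+1}=0$, or $n-1\in M$ and $x_k=x_{k+1}=L$. In both cases $e_{k-1}=e_{k+1}=1$. Thus $y\in\Delta$ for small $\epsilon>0$.

Suppose that $M'\ne\{1,\dots,n-1\}$. Then $y\ne x$, and every $k\in M$ maximizes $D_k=\epsilon(e_k-e_1)$. For small $\epsilon$, Lemma~\ref{lem:compare} gives $C_k(y)>C(x)$ for $k\in M$, and continuity gives the same for $k\notin M$. By Lemma~\ref{lem:prefix}, this contradicts local maximality.

Hence $M'=\{1,\dots,n-1\}$, and every $k$ with $x_k>0$ and $x_{k+1}<L$ lies in $M$. If $1\notin M$, then $1\in M'$ forces $n-1\in M$ and $x_2=L$. But then $C_1=(n-1)f(L)\le C_{n-1}$, a contradiction. So $1\in M$, and symmetrically $n-1\in M$.

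\emph{Step 3: a balanced $y$ is strictly better than every other $x\in\Delta$.} Define $D_k$ as in Lemma~\ref{lem:compare}. If $y_k=0$ then $D_k\le D_1$, and if $y_{k+1}=L$ then $D_k\le D_{n-1}$. So $D$ is maximized at some $k$ with $C_k(y)=C(y)$, and
\[
C(x)\le C_k(x)<C_k(y)=C(y).
\]

Finally, the continuous function $C$ has a maximizer on $\Delta$, which is a global maximizer by projection. It is balanced by Step~2, and it is the only balanced point by Step~3. Steps~1 and~2 then exclude other local maximizers.
\end{proof}

Call $x\in\Delta$ an \emph{equilibrium} for $f$ if its points are distinct and satisfy \eqref{eq:balance}. Equilibria are the interior critical points of the concave function
\begin{equation}\label{eq:phi}
\Phi(x)=\sum_{i<j}\int_L^{x_j-x_i}f(t)\,dt,\qquad
\frac{\partial\Phi}{\partial x_k}=\sum_{i<k}A_{i,k}-\sum_{j>k}A_{k,j}=C_{k-1}-C_k .
\end{equation}

\begin{corollary}\label{cor:eq}
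Let $f$ be a singular convex rate function. An equilibrium $x^*$ exists, and every equilibrium is saturated and solves Problem~\ref{prob}. Moreover,
\begin{equation}\label{eq:value}
C^*=\frac1L\sum_{i<j}(x_j^*-x_i^*)\,f(x_j^*-x_i^*).
\end{equation}
If $f$ is strictly convex, $x^*$ is unique and is the deployment of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
The continuous function $\Phi:\Delta\to[-\infty,\infty)$ attains a finite maximum. Suppose that two points of a maximizer coincide, and move a fraction $\epsilon$ of the way to equal spacing. With $b=L/(n-1)$, each coincident pair gains at least $\epsilon bf(\epsilon b)$, while the other terms change by $O(\epsilon)$. Since $f(0)=\infty$, this increases $\Phi$ for small $\epsilon$. Hence a maximizer has distinct points and is an equilibrium.

At an equilibrium all $C_k$ are equal, so it is balanced, and it is optimal by \eqref{eq:cert}. Formula \eqref{eq:value} follows from $\sum_k(x_{k+1}-x_k)C_k=\sum_{i<j}(x_j-x_i)A_{i,j}$.
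\end{proof}

We remark that convexity cannot simply be dropped. If $f$ is strictly concave on $[0,L]$, then on $\Delta$ we have
\[
C\le\tfrac12(C_1+C_{n-1})\le f(L)+(n-2)f(L/2),
\]
and $C$ attains this bound exactly when all relays are at the midpoint. For $n\ge4$, that deployment is not balanced.

On the other hand, convexity is needed only at the distances that occur. Let $f$ be $\Lambda$-Lipschitz and convex on $[d_0,\infty)$. Then every equilibrium with all gaps at least $d_0$ is optimal. This follows from \eqref{eq:cert} applied to the convex majorant of $f$ that equals $f(d_0)+\Lambda(d_0-d)$ for $d<d_0$ and $f(d)$ otherwise.

\subsection{Examples}\label{sec:examples}
\emph{The rate $1/d$.} Identify the segment with $[-1,1]$, and let $P_{n-1}$ be the Legendre polynomial. The zeros of $p(t)=(1-t^2)P'_{n-1}(t)$ are the Gauss--Lobatto nodes. Legendre's equation gives $p''=-n(n-1)P'_{n-1}$, so at each interior zero
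\[
2\sum_{j\ne k}\frac1{x_k-x_j}=\frac{p''(x_k)}{p'(x_k)}=0 .
\]
This is Stieltjes' computation, and it is exactly \eqref{eq:balance}. The optimal locations are therefore the Gauss--Lobatto nodes, and \eqref{eq:value} gives $C^*=\binom n2/L$.

\emph{The rate $d^{-\alpha}$ with $\alpha>1$.} Here $x^*$ minimizes the Riesz energy $\sum_{i<j}(x_j-x_i)^{1-\alpha}$, and $LC^*$ is the minimal energy. The $n-m$ distances $x_{i+m}-x_i$ sum to at most $mL$. Jensen's inequality and comparison with equal spacing thus give
\[
\sum_{m=1}^{n-1}(n-m)^\alpha m^{1-\alpha}\ \le\ L^\alpha C^*\ \le\ (n-1)^{\alpha-1}\sum_{m=1}^{n-1}(n-m)m^{1-\alpha}.
\]
Consequently, as $n\to\infty$ (cf.\ \cite{mmrs}),
\begin{equation}\label{eq:asym}
C^*\sim (n/L)^2\ln n\quad(\alpha=2),\qquad C^*\sim\zeta(\alpha-1)(n/L)^\alpha\quad(\alpha>2).
\end{equation}

\emph{Bounded rates.} Let $f$ be bounded and strictly convex, and let $n=2m$ with $m\ge f(0)/f(L)$. Place $m$ nodes at each terminal. For $k\le m$,
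\[
C_k-C_1=(k-1)\big[(m-k-1)f(0)+mf(L)\big]\ge0 .
\]
By symmetry this deployment is balanced, so it is the unique optimum.

\section{Proposed Method}\label{sec:method}
\subsection{Rate Balancing (RB)}
Corollary~\ref{cor:eq} suggests placing the relays on the segment and letting each one move away from the side to which it has the larger total rate:
\begin{equation}\label{eq:rb}
\dot x_k=\sum_{i<k}A_{i,k}-\sum_{j>k}A_{k,j},\qquad k=2,\dots,n-1 .
\end{equation}
A relay needs to know only the order of the nodes and the rates of its own links.

\begin{proposition}\label{prop:rb}
Let $f$ be singular, strictly convex and continuously differentiable on $(0,\infty)$. From any $x\in\Delta$ with distinct points, the solution of \eqref{eq:rb} exists for all positive times and converges to $x^*$. Along it, the throughput $\min_kC_k$ is nondecreasing and the upper bound $\max_kC_k$ is nonincreasing.
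\end{proposition}
\begin{proof}
For small $\tau>0$, the point $y=x+\tau\dot x$ lies in $\Delta$, and \eqref{eq:phi} gives $D_k=\tau(C_1-C_k)$. By Lemma~\ref{lem:compare}, $\dot C_k\ge0$ whenever $C_k$ is smallest. Exchanging $x$ and $y$ shows that $\dot C_k\le0$ whenever $C_k$ is largest. Hence the right derivatives of $\min_kC_k$ and $\max_kC_k$ have the stated signs.

Since $f(x_{k+1}-x_k)\le\max_lC_l$, the gaps stay bounded away from zero. The solution is thus a gradient trajectory of $\Phi$ in a compact subset of the interior of $\Delta$. It exists for all positive times and converges to the only critical point $x^*$.
\end{proof}

\subsection{Deployment in the Presence of a Jammer}\label{sec:jam}
Identify the plane with $\Cx$, put a jammer at the origin, and write $z_i\ne0$ for the node locations. For a path loss exponent $\alpha>0$, a jamming power $\eta>0$ and a bandwidth $B>0$, let
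\begin{equation}\label{eq:jam}
\SIR_{i,j}=\frac{|z_j|^\alpha}{\eta\,|z_i-z_j|^\alpha},\qquad
A_{i,j}=\frac{B}{1/\ln(1+\SIR_{i,j})+1/\ln(1+\SIR_{j,i})} .
\end{equation}
This is the model of \cite{yang} without the term that penalizes nodes for being close to each other. That term only lowers the rates, so Theorem~\ref{thm:spiral}(a) below also holds when it is included.

We use the coordinates $w_i=\log z_i$ on the flat cylinder $\Cx/2\pi\ii\mathbb Z$, whose geodesics are the logarithmic spirals around the jammer, including circles and rays. If $w_j-w_i=w=u+\ii\theta$, then the two SIRs of the link are
\begin{equation}\label{eq:sir}
\eta^{-1}|1-e^{\mp w}|^{-\alpha}=\eta^{-1}\sigma^{-\alpha}e^{\pm\alpha u/2},\qquad \sigma^2=2(\cosh u-\cos\theta).
\end{equation}

\subsubsection{Spiral deployment}
Let $\ell$ be the distance between $w_1$ and $w_n$ on the cylinder, and choose representatives with $|w_n-w_1|=\ell$. Define
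\[
h(t)=\tfrac B2\ln\big(1+\eta^{-1}t^{-\alpha}\big),\qquad
q(\rho)=2\sin\big(\tfrac12\min\{\rho,\pi\}\big),\qquad \bar f=h\circ q .
\]
Since $h$ is convex and decreasing and $q$ is concave and nondecreasing, $\bar f$ is a singular convex rate function. Let $\bar x$ be an equilibrium for $\bar f$ on $[0,\ell]$, and let $V$ be its max-flow for the rate $\bar f$. The \emph{spiral deployment} is $w_i=w_1+\bar x_i(w_n-w_1)/\ell$. We write $C_{\rm sp}$ for its throughput under \eqref{eq:jam}.

\begin{theorem}\label{thm:spiral}
For the rates \eqref{eq:jam}, the following hold.
\begin{enumerate}
\item[(a)] Every deployment has $C\le V$.
\item[(b)] If $|z_1|=|z_n|$, then $C_{\rm sp}=V$. The spiral deployment, which then lies on a circular arc centered at the jammer, is optimal for all $n$, $\alpha$ and $\eta$.
\item[(c)] For any fixed terminals and $\alpha\ge2$, we have $C_{\rm sp}/V\to1$ as $\min\{n,\eta\}\to\infty$.
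\end{enumerate}
\end{theorem}
\begin{proof}
(a) The function $1/\ln(1+e^t)=\int_0^1e^{-t}(1+e^t)^s\,ds$ is convex in $t$, because the integrand is log-convex. By \eqref{eq:sir}, it follows that $A_{i,j}\le h(\sigma)$, with equality if $u=0$.

Choose $|\theta|\le\pi$, so that $\rho_{i,j}=|w|$ is the distance on the cylinder. The map $y\mapsto q(\sqrt y)^2$ is $1$-Lipschitz, and hence
\[
q(\rho_{i,j})^2\le4\sin^2(\theta/2)+u^2\le\sigma^2 .
\]
Therefore $A_{i,j}\le\bar f(\rho_{i,j})\le\bar f(|x_i-x_j|)$, where $x_i=\min\{\rho_{1,i},\ell\}$. The $x_i$ form a deployment on $[0,\ell]$, whose max-flow for $\bar f$ is at most $V$ by Corollary~\ref{cor:eq}.

(b) Here $\ell\le\pi$, and every link has $u=0$. Thus $A_{i,j}=\bar f(\bar x_j-\bar x_i)$ for all $i<j$.

(c) Since $|1-e^{\pm w}|\le e^{|w|}-1$, a link with $\bar x_j-\bar x_i=\rho$ has rate at least $h(e^\rho-1)$. For $r>0$, put
\[
\kappa_r=\inf_{0<\rho\le r}\Big(\frac{q(\rho)}{e^\rho-1}\Big)^\alpha\le1 .
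\]
Then $\kappa_r\to1$ as $r\to0$. By concavity of the logarithm, $h(e^\rho-1)\ge\kappa_r\bar f(\rho)$ for $\rho\le r$. Applying Lemma~\ref{lem:prefix} to the rate function $h(e^\rho-1)$ and discarding the links with $\rho>r$, we get
\[
C_{\rm sp}\ge\kappa_r\big(V-n^2\bar f(r)\big).
\]
For fixed $r$ we have $\bar f(r)=O(1/\eta)$, so it remains to show that $\eta V/n^2\to\infty$.

Fix $m\ge3$, and take the optimal $m$-node deployment on $[0,\ell]$ for the rate $d^{-\alpha}$, with value $\gamma_m$. Put at least $\lfloor n/m\rfloor$ of the $n$ nodes on each of its $m$ sites. For the rate $\bar f$, a cut that splits a site is infinite. Between distinct sites, $\bar f(d)\ge h(d)\ge Bd^{-\alpha}/(4\eta)$ once $\eta$ is large in terms of $m$. Hence $V\ge\lfloor n/m\rfloor^2B\gamma_m/(4\eta)$, and $\liminf\eta V/n^2\ge B\gamma_m/(4m^2)$. By \eqref{eq:asym}, the right side is unbounded in $m$.
\end{proof}

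\subsubsection{Saturation for an arbitrary jammer location}
When $|z_1|\ne|z_n|$, the above reduction to one dimension is no longer exact. We can still prove saturation by counting minimum cuts. A smooth real function on an open subset of $\Cx^N$ is \emph{strictly plurisubharmonic} if, at every point, its real Hessian form $H$ satisfies $H(t)+H(\ii t)>0$ for all $t\ne0$.

\begin{lemma}\label{lem:psh}
Let $U_1,\dots,U_m$ be smooth and strictly plurisubharmonic near $p\in\Cx^N$. If $\min_kU_k$ has a local maximum at $p$, then $m\ge N+1$.
\end{lemma}
\begin{proof}
After subtracting a small multiple of $\|z-p\|^2$ from each $U_k$, we may assume that $p$ is the only maximizer on a small closed ball. By Sard's theorem, we can add arbitrarily small constants to the $U_k$ so that, for every nonempty $I$, the set $Z_I$ on which all $U_k$ with $k\in I$ agree is empty or a submanifold of real codimension $|I|-1$. The maximum is still attained at an interior point $p'$.

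Let $I$ be the set of indices attaining the minimum at $p'$. No direction increases all these functions to first order, so some convex combination $U$ of them has zero gradient at $p'$. On $Z_I$ near $p'$, we have $U=\min_kU_k$. The Hessian of $U$ is therefore nonpositive on the tangent space of $Z_I$ at $p'$. If $m\le N$, this space has real dimension greater than $N$, so it contains both $t$ and $\ii t$ for some $t\ne0$. This is impossible, because $U$ is strictly plurisubharmonic.
\end{proof}

Write $\eta A_{i,j}/B=K_\eta(w_j-w_i)$. The \emph{wideband rate} is
\[
K_\infty(w)=\lim_{\eta\to\infty}K_\eta(w)=\frac1{2\sigma^\alpha\cosh(\alpha u/2)} .
\]
We have $K_\eta\le K_\infty$, and the convergence holds with all derivatives on compact sets avoiding $w=0$.

\begin{theorem}\label{thm:sat}
Fix $n$, $\alpha>0$ and any locations of the terminals.
\begin{enumerate}
\item[(a)] For the wideband rate, every local maximizer of $C$ is saturated.
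\item[(b)] For the rates \eqref{eq:jam}, global maximizers exist. If $\eta$ is sufficiently large, all of them are saturated.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: a criterion.} Consider a local maximizer for $K=K_\eta$, where $\eta\le\infty$. We claim that it is saturated if, for some $a>0$,
\begin{equation}\label{eq:crit}
K_{uu}+aK_{\theta\theta}>0\quad\text{at every nonzero difference } w_j-w_i .
\end{equation}
Give the relay at $w_i=u_i+\ii\theta_i$ the local complex coordinate $u_i+\ii\theta_i/\sqrt a$. A minimum cut $S$ separates no coincident nodes, so $c(S)$ is smooth nearby. With $t_1=t_n=0$, its Hessian satisfies
\[
H(t)+H(\ii t)=\sum_{i\in S,\ j\notin S}(K_{uu}+aK_{\theta\theta})(w_j-w_i)\,|t_j-t_i|^2 .
\]
This is positive for $t\ne0$, because $S$ separates each relay from one terminal. Near the maximizer, $C$ is the minimum of $c(S)$ over these cuts. Lemma~\ref{lem:psh} with $N=n-2$ shows that there are at least $n-1$ of them.

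Any two minimum cuts $S,S'$ satisfy
\[
c(S\cap S')+c(S\cup S')=c(S)+c(S')-2\sum_{i\in S\setminus S',\ j\in S'\setminus S}A_{i,j}.
\]
All rates are positive, so $S$ and $S'$ are nested. The minimum cuts thus form a chain with sizes $1,\dots,n-1$, which proves the claim.

\emph{Step 2: proof of (a).} Let $K=K_\infty$, $E=\cosh u-\cos\theta$, $T=\tanh(\alpha u/2)$ and $R=1-\cosh u\cos\theta$. The derivatives of $g=\ln K$ are
\begin{align*}
g_u&=-\frac\alpha2\Big(\frac{\sinh u}E+T\Big), & g_{uu}&=-\frac{\alpha R}{2E^2}-\frac{\alpha^2}4(1-T^2),\\
g_\theta&=-\frac{\alpha\sin\theta}{2E}, & g_{\theta\theta}&=\frac{\alpha R}{2E^2}.
\end{align*}
Using $\sinh^2u+2R-E^2=\sin^2\theta$, we obtain
\[
\frac{K_{uu}+(\alpha+1)K_{\theta\theta}}K=\frac{\alpha^2}{4E^2}\Big[(\alpha+2)\sin^2\theta+2TE\sinh u+2T^2E^2\Big].
\]
All three terms are nonnegative. For $w\ne0$ on the cylinder, their sum vanishes only at $w=\ii\pi$, where $K_{\theta\theta}/K=\alpha/4>0$. Only finitely many differences occur in \eqref{eq:crit}, so it holds for $a$ slightly larger than $\alpha+1$.

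\emph{Step 3: proof of (b).} For fixed $\eta\le\infty$, every maximizing sequence is bounded on the cylinder. Otherwise, along a subsequence, some relays have $|u_i|\to\infty$ and the other nodes converge. The rates between these two groups tend to zero. Keeping all escaping relays on one side of a cut, we see that $\lim C$ is at most the max-flow of the limit of the other nodes. Adding the missing relays anywhere strictly increases that max-flow, a contradiction. Hence maximizers exist.

Now let $p_\nu$ be maximizers for $\eta_\nu\to\infty$, and write $C^\eta$ for the max-flow with rate $K_\eta$. For every deployment $p$,
\[
C^\infty(p_\nu)\ge C^{\eta_\nu}(p_\nu)\ge C^{\eta_\nu}(p)\to C^\infty(p).
\]
So $(p_\nu)$ is a maximizing sequence for $C^\infty$, and a subsequence converges to a maximizer of $C^\infty$. By (a), this limit is saturated, so its nodes are distinct. By Step~2 and the convergence of $K_\eta$, condition \eqref{eq:crit} holds at $p_\nu$ for all large $\nu$ in the subsequence. Thus no such sequence consists entirely of unsaturated maximizers.
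\end{proof}

\section{Comparison with Baseline Methods}\label{sec:compare}
We return to the setting without a jammer and measure two baselines against $C^*$.

\subsection{Comparison with ES}
For $f(d)=d^{-\alpha}$, equations \eqref{eq:es} and \eqref{eq:asym} give
\[
\frac{C_{\rm ES}}{C^*}\sim\frac{\pi^2}{6\ln n}\quad(\alpha=2),\qquad
\frac{C_{\rm ES}}{C^*}\to\frac{\zeta(\alpha)}{\zeta(\alpha-1)}\quad(\alpha>2).
\]
For the Shannon rate, the ratio is $O(1/n)$. Indeed, $C_{\rm ES}\le\frac{n-1}L\int_0^Lf$, whereas placing half of the nodes at each terminal already yields $\lfloor n^2/4\rfloor f(L)$.

\subsection{Comparison with the Weighted Cheeger Constant (WCC) Method}
The WCC method \cite{he}, a baseline in \cite{yang}, maximizes the second smallest eigenvalue $\lambda_2$ of the Laplacian with node weights $W_1=W_n=\omega$ and $W_i=1$ otherwise. Let $\En(v)=\sum_{i<j}A_{i,j}(v_j-v_i)^2$, with the convention $\infty\cdot0=0$. This eigenvalue and the effective conductance $G$ between the terminals are
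\[
\lambda_2=\min_{v\ \text{nonconstant}}\frac{\En(v)}{\min_b\sum_iW_i(v_i-b)^2},\qquad
G=\min_{v_1=0,\ v_n=1}\En(v).
\]
Neither decreases under projection onto the segment, so we maximize them over $\Delta$.

\begin{theorem}\label{thm:wcc}
Let $f(d)=d^{-\alpha}$ with $\alpha>1$, and let $x^\circ$ be the solution of Problem~\ref{prob} for the rate $d^{-(\alpha-1)}$.
\begin{enumerate}
\item[(a)] The unique maximizer of $G$ on $\Delta$ is $x^\circ$. Maximizers of $\lambda_2$ on $\Delta$ converge to $x^\circ$ as $\omega\to\infty$.
\item[(b)] If $\alpha=2$, then $C(x^\circ)/C^*\to4/\pi^2$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $d_{i,j}=x_j-x_i$ for $i<j$. By Thomson's principle \cite[Ch.~2]{lp}, $1/G$ is the minimum of $\sum_{i<j}d_{i,j}^\alpha\phi_{i,j}^2$ over unit flows $\phi$ between the terminals. Removing cycles, we may require $|\phi_{i,j}|\le1$. Hence $G$ is continuous on $\Delta$.

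Testing $\lambda_2$ with the minimizer for $G$ gives $\lambda_2\le2G/\omega$. In the other direction, for any $v$ and $b=(v_1+v_n)/2$,
\[
\sum_iW_i(v_i-b)^2\le\frac\omega2(v_n-v_1)^2+\frac12\sum_{i=2}^{n-1}\big[(v_i-v_1)^2+(v_n-v_i)^2\big]\le\Big(\frac\omega{2G}+\frac{L^\alpha}2\Big)\En(v).
\]
Thus $1/G\le2/(\omega\lambda_2)\le1/G+L^\alpha/\omega$ on $\Delta$, and it suffices to prove the claim about $G$.

The vector $v=x/L$ minimizes $\En$ exactly when it is harmonic at the relays. For distinct points, this is \eqref{eq:balance} for the rate $d^{1-\alpha}$, which means $x=x^\circ$.

Suppose first that $\alpha\le2$. Testing with $v=x/L$ gives $L^2G(x)\le\sum_{d_{i,j}>0}d_{i,j}^{2-\alpha}$, with equality at $x^\circ$. For $\alpha<2$, the right side is an increasing affine function of $\Phi$ for the rate $d^{1-\alpha}$, so its unique maximizer is $x^\circ$. For $\alpha=2$, we get $L^2G(x)\le\binom n2$. Equality requires distinct points and a harmonic $x/L$, so again $x=x^\circ$.

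Now let $\alpha>2$, and let $x$ maximize $G$.

\emph{Step 1: the points of $x$ are distinct.} Let $I$ be a maximal set of at least two coincident nodes. If $I$ contains no terminal, move its first and last nodes apart by $\epsilon$ each. Otherwise, move its innermost relay into the segment by $\epsilon$. By strict convexity or monotonicity of $d^{-\alpha}$, the total rate between $I$ and each other node grows by at least $\beta\epsilon^2$, for some $\beta>0$ and all small $\epsilon$.

Let $\tilde G$ be the new conductance when $v$ is required to be constant on $I$. This constant differs by at least $1/2$ from the value at some terminal outside $I$, so $\tilde G\ge G(x)+\beta\epsilon^2/4$. The links within $I$ have resistance $O(\epsilon^\alpha)$. By Thomson's principle, the true new conductance $G'$ satisfies $1/G'\le1/\tilde G+O(\epsilon^\alpha)$. Since $\alpha>2$, we get $G'>G(x)$ for small $\epsilon$, a contradiction.

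\emph{Step 2: the minimizer $v$ of $\En$ is nondecreasing.} Minimize $\En_+(v)=\sum_{i<j}A_{i,j}(v_j-v_i)_+^2$ over $v\in[0,1]^n$ with $v_1=0$ and $v_n=1$. If $v_k>v_{k+1}$, both nodes are relays, and for $l\in\{k,k+1\}$,
\[
\frac12\frac{\partial\En_+}{\partial v_l}=\sum_{i<k}A_{i,l}(v_l-v_i)_+-\sum_{j>k+1}A_{l,j}(v_j-v_l)_+ .
\]
Term by term, this is at least as large for $l=k$ as for $l=k+1$, and strictly so for $i=1$. Slightly lowering $v_k$ and raising $v_{k+1}$ by the same amount would decrease $\En_+$. So a minimizer of $\En_+$ is nondecreasing. It also minimizes $\En$, because $\En_+\le\En$ with equality for nondecreasing vectors, and the minimizer of $\En$ lies in $[0,1]^n$.

\emph{Step 3: $v=x/L$.} Put $s_{i,j}=(v_j-v_i)/d_{i,j}\ge0$. Since $v$ is harmonic, the flow $\phi_{i,j}=d_{i,j}^{1-\alpha}s_{i,j}$ from $i$ to $j>i$ is conserved at every relay. By the envelope theorem, the equations $\partial G/\partial x_k=0$ say that $\psi_{i,j}=d_{i,j}^{1-\alpha}s_{i,j}^2$ is conserved as well. A conserved flow is orthogonal to the differences of any vector that vanishes at both terminals. Applying this to the flow $\psi-\phi/L$ and the vector $v-x/L$ gives
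\[
\sum_{i<j}d_{i,j}^{2-\alpha}\,s_{i,j}\,(s_{i,j}-1/L)^2=0 .
\]
So each $s_{i,j}$ is $0$ or $1/L$. As $\sum_ks_{k,k+1}d_{k,k+1}=1$, all $s_{k,k+1}$ equal $1/L$. Hence $v=x/L$, and $x=x^\circ$.

(b) Identify the segment with $[-1,1]$. By Section~\ref{sec:examples}, the points $x_i^\circ=-\cos\vartheta_i$, $\vartheta_i\in[0,\pi]$, are the Gauss--Lobatto nodes. Let $\delta=\pi/(n-\frac12)$. By Bruns' inequality \cite[Thm.~6.21.2]{szego}, the $\nu$-th zero of $P_{n-1}(\cos\vartheta)$ in $(0,\pi)$ lies between $(\nu-\frac12)\delta$ and $\nu\delta$. Rolle's theorem then gives $(i-\frac32)\delta\le\vartheta_i\le i\delta$, and so
\begin{equation}\label{eq:angles}
|\vartheta_{i+m}-\vartheta_i-m\delta|\le\tfrac32\delta .
\end{equation}

For a lower bound, by symmetry it suffices to consider $k\le n/2$. For each $m\le k$, the sum $C_k$ contains $m$ links with $j-i=m$, each of length at most $(m+2)\delta$. If $k\ge n/\ln n$, these give $C_k\ge(1-o(1))\delta^{-2}\ln n$. If $k<n/\ln n$, the link from $k$ to $k+1$ has length at most $3(k+1)\delta^2$, and it alone contributes at least a constant times $\delta^{-2}\ln^2n$.

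For an upper bound, use \eqref{eq:angles} with $m=2$ to choose $k\in\{\lfloor n/2\rfloor,\lfloor n/2\rfloor+1\}$ with $\vartheta_{k+1}-\vartheta_k\ge\delta/4$. Fix a small $\epsilon>0$. For large $n$, all nodes with $|i-k|\le\epsilon n$ have $|\vartheta_i-\pi/2|\le4\epsilon$. For $2\le m\le\epsilon n$, the sum $C_k$ contains at most $m$ links with $j-i=m$, each of length at least $(m-\frac32)\delta\cos4\epsilon$. The link with $m=1$ contributes $O(n^2)$. The links with $m>\epsilon n$ have lengths bounded below in terms of $\epsilon$, so they contribute $O_\epsilon(n^2)$. Therefore $C_k\le(1+o(1))\delta^{-2}\ln n/\cos^24\epsilon$.

Letting $\epsilon\to0$ and using Lemma~\ref{lem:prefix}, we find $C(x^\circ)\sim n^2\ln n/\pi^2$. By \eqref{eq:asym} with $L=2$, we have $C^*\sim n^2\ln n/4$.
\end{proof}

\subsection{Numerical Example}
Table~\ref{tab} uses the geometry of \cite{yang}, with $n=6$ and terminals at $\pm4.5$, and the rate $d^{-2}$ without a jammer. By \eqref{eq:cert}, the last row certifies that $0.532\le C^*\le0.536$ over all planar deployments. The WCC limit pushes the relays too far toward the terminals, and here it performs worse than equal spacing.

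\begin{table}[ht]
\centering
\caption{Cut values for $n=6$ and $f(d)=d^{-2}$. By symmetry, $C_4=C_2$ and $C_5=C_1$.}\label{tab}
\begin{tabular}{|l||c|c|c|c||c|}
\hline
 & relay locations & $C_1$ & $C_2$ & $C_3$ & $C$\\ \hline
ES & $\pm2.70,\ \pm0.90$ & 0.452 & 0.582 & 0.617 & 0.452\\ \hline
WCC, $\omega\to\infty$ & $\pm3.4427,\ \pm1.2835$ & 1.049 & 0.451 & 0.366 & 0.366\\ \hline
Equilibrium, rounded & $\pm2.90,\ \pm0.99$ & 0.536 & 0.533 & 0.532 & \textbf{0.532}\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We determined the throughput-optimal deployment of any number of relays for strictly convex distance-dependent rates, and showed that it is the only local optimum. For singular rates, it saturates every link and is reached by a distributed balancing rule. Saturation persists under strong jamming from any location, and the optimum is known exactly for a jammer equidistant from the terminals. These results provide reference values against which spectral and learned methods can be tested.

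Several limitations remain. For a jammer in general position, we have not proved uniqueness, and the threshold on $\eta$ in Theorem~\ref{thm:sat} is not explicit. The optimality results omit the collision penalty of \cite{yang}, which matters when nodes are dense. Finally, Theorem~\ref{thm:wcc} takes $\omega\to\infty$ before $n\to\infty$, so it does not determine the loss for the weight $\omega=3n$ used in \cite{yang}.

\end{document}
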